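# The Critical Decay Rate of the Parameter in the Dai-Liao-Type Conjugate Gradient Method near a Flat Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Effective Dai-Liao (EDL) conjugate gradient method combines backtracking from the unit step with a parameter $t_k\in(0,1)$ that tends to zero. We ask how fast this parameter should decay. The objective is convex and the run starts near its minimizer, where the leading term is homogeneous of degree $p>2$ and has a positive definite Hessian away from the minimizer. For $t_k=t\|g_k\|^\gamma$ we find the exact order of convergence. The best order, $k^{-2p/(p-2)}$, occurs at $\gamma_c=(p-2)/(2p-2)$, and a new rule attains it without knowing $p$. The EDL value gives only $k^{-p/(p-2)}$. For $\gamma<\gamma_c$ the iterates follow geodesics of the level sets. The results for $\gamma<\gamma_c$ require a starting direction along which the leading term has a nonradial gradient. For $\gamma=0$ they also require an analytic leading term and $t\in(0,1)$ outside a countable set. On quadratics scaled towards zero, from starts that are not eigenvectors, the same motion gives a rate bound that depends only logarithmically on the smallest eigenvalue.

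## 1. Introduction and Background Results

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n,\tag{1}$$

with a smooth convex objective. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method of Dai-Liao type has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{2}$$

$$\beta_k=\frac{N_k-t_k\,g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}.\tag{3}$$

Dai and Liao [1], Yao, Lu and Wei [2], and Ivanov et al. [3] use, respectively,

$$N_k^{\rm DL}=g_k^Ty_{k-1},\quad N_k^{\rm MHS}=\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}g_k^Tg_{k-1},\quad N_k^{\rm EDL}=\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}|g_k^Tg_{k-1}|.\tag{4}$$

As in [3], we fix $0<\omega<1/2$ and $0<\varphi<1$ and let $\alpha_k$ be the largest $\alpha\in\{1,\varphi,\varphi^2,\dots\}$ with

$$f(x_k+\alpha d_k)\le f_k+\omega\alpha g_k^Td_k.\tag{5}$$

Many rules for $t_k$ have been proposed. Hager and Zhang [4] use $t_{k1}$, Babaie-Kafaki and Ghanbari [5] use $t_{k3}$ and $t_{k4}$, and Andrei [6] uses $t_{k5}$, where, in the numbering of [3],

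$$t_{k1}=\frac{2\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}},\qquad t_{k4}=\frac{\|y_{k-1}\|}{\|s_{k-1}\|},\qquad t_{k5}=\frac{s_{k-1}^Ty_{k-1}}{\|s_{k-1}\|^2},\qquad t_{k3}=t_{k4}+t_{k5}.\tag{6}$$

Such rules are usually justified by descent or by the conditioning of one search direction matrix; see [7, 8]. The EDL method [3] takes

$$t_k^*=\frac{\|g_k\|^2}{\max\{1,d_{k-1}^Tg_k\}+\max\{0,d_{k-1}^Tg_k\}+\|g_k\|^2}.\tag{7}$$

This value is designed to lie in $(0,1)$, and it vanishes like $\|g_k\|^2$. Convergence is proved in [3] for uniformly convex functions, without a rate. On the flat test function QUARTC, however, the tables of [3] show EDL taking almost exactly two or three times as many iterations as its competitors. This suggests a question: *how fast should $t_k$ tend to zero, and what do the iterates do if it decays too slowly?*

We answer it for runs started near a flat minimizer of the kind described in Assumption 1. The threshold is the square root of the curvature $h_k=t_{k5}$.

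- If $t_k\ll\sqrt{h_k}$ and the numerator is $N_k^{\rm MHS}$ or $N_k^{\rm EDL}$, the method is asymptotically steepest descent with step $1+t_k/h_k$ (Theorem 6). All the rules (6) and (7) are of this kind.
- If $t_k=t\|g_k\|^\gamma\gg\sqrt{h_k}$, the iterates follow geodesics of the level sets, and each step asymptotically lowers $f$ by $(1/t_k+1/2)\|g_k\|^2$ (Theorem 7). A larger parameter now gives less progress. This holds for all three numerators, from starts with nonradial gradient. For $\gamma=0$ we assume an analytic leading term and $t\in(0,1)$ outside a countable set.
- At the threshold, the rule $t_k=\sqrt{t_{k5}}$ with $N_k^{\rm MHS}$ or $N_k^{\rm EDL}$ doubles the convergence exponent of (6) and (7) (Corollary 8).

Theorem 9 applies the geodesic description to quadratics with a small Hessian.

We know of no earlier sharp rates for (2)–(5) at flat minimizers. The worst-case CG rates of [9] concern strong convexity and exact line search. The order $k^{-2p/(p-2)}$ is known, on a wider class of functions, for Nesterov's dynamics and scheme when the friction exceeds a threshold depending on $p$ [10, 11]. The slowness of backtracking from the unit step at degenerate minimizers is discussed in [12]. On our class, steepest descent with exact line search converges linearly, so our rates describe the algorithm (2)–(5), not the complexity of the class. A two-term recurrence designed to trace geodesics of a level set is used in molecular dynamics [13]. On ellipsoids, the parametrization of geodesics that appears below is Knörrer's [14].

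Section 2 contains the convergence analysis. Section 3 compares it with the experiments reported in [3], and Section 4 concludes.

## 2. The Dai-Liao Iteration on Flat Functions and Its Convergence

Put $q_k=s_k^Ty_k$, $h_k=q_{k-1}/\|s_{k-1}\|^2$ and $a_k=-g_k^Ts_{k-1}$. Let $\vartheta_k$ be the angle between $-g_k$ and $s_{k-1}$. Then

$$d_k=-g_k+b_ks_{k-1},\qquad b_k=\frac{N_k+t_ka_k}{q_{k-1}}.\tag{8}$$

We measure the second term of $d_k$ by

$$r_k=\frac{b_k\sqrt{q_{k-1}}}{\|g_k\|},\qquad u_k=\max\{|r_k|,1/|r_k|\}\in[1,\infty].$$

The numerators satisfy

$$|N_k|\le2\|g_k\|\|y_{k-1}\|,\qquad 0\le N_k^{\rm EDL}\le\|y_{k-1}\|^2.\tag{9}$$

The first bound follows from $\|g_k-(\|g_k\|/\|g_{k-1}\|)g_{k-1}\|\le2\|y_{k-1}\|$ and $0\le N_k^{\rm EDL}\le N_k^{\rm MHS}$. For the second, let $\theta$ be the angle between $g_k$ and $g_{k-1}$. Then $N_k^{\rm EDL}=\|g_k\|^2(1-|\cos\theta|)\le\|g_k\|^2\sin^2\theta\le\|y_{k-1}\|^2$.

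We write $a\asymp b$ if $a/b$ lies between two positive constants, and $a\sim b$ if $a/b\to1$.

**Assumption 1.** The function $f$ is convex, of class $C^2$ on $\mathbb R^n$ and $C^3$ away from $0$. There is $F\in C^3(\mathbb R^n\setminus\{0\})$, positively homogeneous of degree $p>2$, with $\nabla^2F(x)\succ0$ for $x\ne0$, such that

$$\nabla^j(f-F)(x)=o(\|x\|^{p-j})\quad(x\to0),\qquad j=0,1,2,3.$$

An example is $(x^TAx)^2$ with $A\succ0$. The minimizer is $0$, and $f(0)=0$. Define

$$\rho_k=f_k^{1/p},\qquad \eta_k=\rho_k^{(p-2)/2},\qquad \varepsilon_k=\|s_k\|/\rho_k.$$

On a small sublevel set,

$$\|x_k\|\asymp\rho_k,\qquad\|g_k\|\asymp\eta_k^2\rho_k,\qquad\|g_k\|^2\asymp\eta_k^2f_k,\qquad\nabla^2f(x_k)\asymp\eta_k^2I.\tag{10}$$

If $\|x-x_k\|\le\varepsilon\rho_k$ with $\varepsilon$ small, then

$$f(x)=(1+O(\varepsilon))f_k,\quad\nabla f(x)=g_k+O(\varepsilon\|g_k\|),\quad\nabla^2f(x)=\nabla^2f(x_k)+O(\varepsilon\eta_k^2).\tag{11}$$

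Hence, if $\varepsilon_{k-1}$ is small, then $\rho_{k-1}\asymp\rho_k$ and

$$h_k\asymp\frac{\|y_{k-1}\|}{\|s_{k-1}\|}\asymp\eta_k^2,\qquad|b_k|\|s_{k-1}\|\asymp\eta_k|r_k|\rho_k.\tag{12}$$

We use two elementary facts.

(F1) If $0\ne x_k\to0$ and $\varepsilon_k$ is small for large $k$, then $\sum\varepsilon_k=\infty$, by (11).

(F2) If $w_k\ge0$, $0<\tau_k\le1$, $\sum\tau_k=\infty$ and $w_{k+1}\le(1-\tau_k)w_k+o(\tau_k)$, then $w_k\to0$.

The first lemma reduces one step to a scalar map. It does not use Assumption 1. Its part (i) is the descent argument of [4].

**Lemma 2.** *Let $0<\bar t<1$. There is $\delta_0>0$ such that the following holds for each numerator in (4), with $\delta_0$ and the implied constants depending only on $\bar t$. Let $f\in C^2$, $k\ge1$, $g_k\ne0$, $q_{k-1}>0$, $0<t_k\le\bar t$, $0<\eta\le\sqrt{\delta_0t_k}$, $0\le\delta\le\delta_0$ and $r=|r_k|$.*

*(i) If $0\preceq\nabla^2f\preceq2\eta^2I$ on $[x_{k-1},x_k]$, then $g_k^Td_k\le-\|g_k\|^2/2$.*

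*(ii) Let $0<\alpha\le1$ and $0\prec H\preceq\eta^2I$. If $(1-\delta)H\preceq\nabla^2f\preceq(1+\delta)H$ on $[x_{k-1},x_k]\cup[x_k,x_k+\alpha d_k]$, then $\alpha$ satisfies (5).*

*(iii) If moreover $\alpha=1$, $\eta(r+1/r)\le\delta$ and $|t_{k+1}/t_k-1|\le\delta$, then, up to factors $1+O(\delta)$,*

$$q_k=r^2\|g_k\|^2,\qquad f_k-f_{k+1}=\Big(1+\Big(\frac1{t_k}-\frac12\Big)r^2\Big)\|g_k\|^2,\qquad r_{k+1}=(1-t_k)r+\frac{t_k}r.\tag{13}$$

*In particular, with $\tau_k=(1-\bar t)t_k$,*

$$u_{k+1}\le(1+O(\delta))\big(u_k-\tau_k(u_k-1/u_k)\big).\tag{14}$$

*Proof.* Put $G=\|g_k\|^2$.

(i) We have $\|y_{k-1}\|^2\le2\eta^2q_{k-1}$, so (9) gives $|b_kN_k|\le3\eta rG$. By (8),

$$-g_k^Td_k=G+b_ka_k=G+\frac{r^2G-b_kN_k}{t_k}\ge G\Big(1-\frac{9\eta^2}{4t_k}\Big)\ge\frac G2.\tag{15}$$

(ii) Let $\|v\|_H^2=v^THv$. Since $\|g_k\|_H\le\eta\sqrt G$,

$$\|d_k\|_H=\big((1+O(\delta))r+O(\eta)\big)\sqrt G.\tag{16}$$

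For small $\delta_0$, (15) and (16) give

$$\frac{t_k}G\Big(-g_k^Td_k-(1+\delta)\|d_k\|_H^2\Big)\ge t_k+(1-\bar t-O(\delta))r^2-O(\eta r+\eta^2)\ge0.$$

Taylor's formula now yields $f(x_k+\alpha d_k)\le f_k+\frac\alpha2g_k^Td_k$, which implies (5).

(iii) Here $s_k=d_k$, $\eta\le\delta r$ and $\eta r\le\delta$. By (15) and (16),

$$q_k=(1+O(\delta))r^2G,\qquad-g_k^Td_k=G+(1+O(\delta))r^2G/t_k.$$

The formula for the decrease follows from $f_k-f_{k+1}=-g_k^Td_k-\frac12(1+O(\delta))q_k$. Since $a_{k+1}=-g_k^Td_k-q_k$ and $t_k\le\bar t$,

$$t_{k+1}a_{k+1}=(1+O(\delta))\big(t_k+(1-t_k)r^2\big)G.$$

Also $\|y_k\|=O(\eta r)\sqrt G$. Thus $\|g_{k+1}\|=(1+O(\delta))\sqrt G$ and $N_{k+1}=O(\eta r)G=O(\delta)r^2G$. These estimates give the formula for $r_{k+1}$.

Let $\psi=(1-t_k)r+t_k/r$. By convexity, $1/\psi\le(1-t_k)/r+t_kr$. So $\psi$ and $1/\psi$ are both bounded by convex combinations of $u_k$ and $1/u_k$ with weights at least $\tau_k$. This proves (14). ∎

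The map $r\mapsto(1-t)r+t/r$ has the fixed point $1$ with multiplier $1-2t$. This point is attracting exactly for $t\in(0,1)$, the interval chosen in [3] on empirical grounds.

The next two lemmas concern the slowly decaying rules

$$t_k=t\|g_k\|^\gamma,\qquad t>0,\qquad0\le\gamma<\gamma_c:=\frac{p-2}{2(p-1)},\qquad t<1\text{ if }\gamma=0.\tag{17}$$

For these rules, $\eta_k/t_k\asymp\rho_k^{(p-1)(\gamma_c-\gamma)}$ is small near the minimizer. We take $\bar t=t$ if $\gamma=0$, and $\bar t=1/2$ otherwise.

**Lemma 3.** *Let Assumption 1 and (17) hold. There is $c_0>0$ with the following property. If $x_0$ is close enough to $0$ and, for some $k\ge1$,*

$$\varepsilon_{k-1}\le c_0t_k,\qquad\eta_ku_k\le c_0t_k,\tag{18}$$

*then all steps from index $k$ on are unit steps. Moreover $x_k\to0$, $r_k\to1$, and*

$$q_k\sim\|g_k\|^2,\qquad f_k-f_{k+1}\sim\Big(\frac1{t_k}+\frac12\Big)\|g_k\|^2.\tag{19}$$

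We call such a run *captured*.

*Proof.* If $\varepsilon_{k-1}$ is small, (10) and (12) give $\|d_k\|\le C_1\eta_ku_k\rho_k$ with a constant $C_1\ge1$. We show that the conditions

$$\varepsilon_{k-1}\le2C_1c_0t_k,\qquad\eta_ku_k\le c_0t_k$$

pass from $k$ to $k+1$. By (11), Lemma 2 applies with $H=\nabla^2f(x_k)$, $\eta\asymp\eta_k$ and $\delta\asymp\varepsilon_{k-1}+\eta_ku_k=O(c_0t_k)$. Part (ii) gives $\alpha_k=1$. Hence $t_{k+1}/t_k=1+O(\eta_ku_k)$ and $\varepsilon_k\le C_1c_0t_k\le2C_1c_0t_{k+1}$, and part (iii) applies.

If $u_k\ge2$ and $c_0$ is small, (14) gives $u_{k+1}\le(1-\tau_k/2)u_k$, while $t_{k+1}\ge(1-\tau_k/2)t_k$. If $u_k<2$, then $u_{k+1}\le3$, and $3\eta_{k+1}\le c_0t_{k+1}$ because $x_0$ is close to $0$. In both cases $\eta_{k+1}u_{k+1}\le c_0t_{k+1}$.

By (5) and Lemma 2(i), $f_k-f_{k+1}\ge\omega\|g_k\|^2/2$, so $x_k\to0$. Since $\varepsilon_k=O(t_k)$, (F1) gives $\sum\tau_k=\infty$. Hence $u_k\le3$ for large $k$. Then $\delta=O(\eta_k)$, and (14) becomes

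$$u_{k+1}-1\le(1-\tau_k)(u_k-1)+O(\eta_k).\tag{20}$$

As $\eta_k=o(\tau_k)$, (F2) gives $u_k\to1$. The remaining claims follow from (13). ∎

**Lemma 4.** *Let Assumption 1 hold and $t_k\equiv t\in(0,1)$. There is $\chi<1$ such that every run started close enough to $0$ is either captured or satisfies $f_{k+3}\le\chi f_k$ for all $k$. A run that reaches $0$ is understood to stay there.*

*Proof.* By Lemma 2(i), all directions are descent directions. Fix a small $\varepsilon>0$. We first show that the run is captured if $\varepsilon_{k-1},\varepsilon_k,\varepsilon_{k+1}\le\varepsilon$ for some $k$.

Let $j\in\{k,k+1\}$. Then $\alpha_j=1$, since otherwise the rejected step $\alpha_j/\varphi$ would satisfy (5) by Lemma 2(ii). By (8) and (12), $\eta_j|r_j|=O(\varepsilon+\eta_j^2)\le c_0t$. Thus (18) holds at $k$ unless $|r_k|<\eta_k/(c_0t)$.

In that case (12) gives $\|s_k\|=O(\|g_k\|)$, so $q_k$ and $N_{k+1}$ are $O(\eta_k^2\|g_k\|^2)$. By Lemma 2(i), $a_{k+1}=-g_k^Td_k-q_k\ge\|g_k\|^2/3$. Therefore $r_{k+1}\ge c/\eta_k\ge1$ for a constant $c>0$, and (18) holds at $k+1$.

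In a run that is not captured, any three consecutive steps thus include one with $\varepsilon_j>\varepsilon$. For this step,

$$f_j-f_{j+1}\ge-\omega g_j^Ts_j\ge\omega(f_{j+1}-f_j-g_j^Ts_j)\ge c'\varepsilon^2f_j$$

with a constant $c'>0$. For the last inequality, note that $f(x)-f_j-g_j^T(x-x_j)$ is nondecreasing along rays from $x_j$, and apply (10) and (11) at distance $\varepsilon\rho_j$. ∎

The last lemma identifies the limiting motion.

**Lemma 5.** *Let $F$ be as in Assumption 1 or a positive definite quadratic form, and let $\Sigma=\{F=c\}$ with $c>0$. For each member of a sequence $\eta\to0$, let points $z_0,z_1,\dots$ be given, and put $v_i=(z_{i+1}-z_i)/\eta$. Suppose that for every $T$, uniformly in $i\le T/\eta$,*

$$F(z_i)\to c,\qquad v_i^T\nabla^2F(z_i)v_i\sim\|\nabla F(z_i)\|^2,\qquad v_i=b_iv_{i-1}-\eta(\nabla F(z_i)+o(1))\quad(i\ge1),$$

*where $b_i>0$. Then a subsequence of the curves $\tau\mapsto z_{\lfloor\tau/\eta\rfloor}$ converges locally uniformly to a geodesic $z(\tau)$ of $\Sigma$, parametrized by*

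$$\dot z^T\nabla^2F(z)\dot z=\|\nabla F(z)\|^2.\tag{21}$$

*Proof.* We have $\|v_i\|\asymp1$. Let $e_i=v_i/\|v_i\|$. The vector $e_{i-1}$ is the normalization of $v_i+\eta(\nabla F(z_i)+o(1))$, so

$$e_i-e_{i-1}=-\eta(I-e_ie_i^T)\nabla F(z_i)/\|v_i\|+o(\eta).$$

By the Arzelà-Ascoli theorem, the interpolants of $(z_i,e_i)$ converge along a subsequence to a solution of

$$\dot z=Ve,\qquad\dot e=-(I-ee^T)\nabla F(z)/V,\qquad V=\|\nabla F(z)\|\big(e^T\nabla^2F(z)e\big)^{-1/2}.$$

Since $F(z)\equiv c$, we have $e\perp\nabla F(z)$. Hence $\dot e$ is normal to $\Sigma$, so $z$ is a geodesic. ∎

We now treat parameters at or below the threshold.

**Theorem 6.** *Let Assumption 1 hold, let the numerator be $N_k^{\rm MHS}$ or $N_k^{\rm EDL}$, and let $0\le t_k\le K\eta_{k-1}$ for a constant $K$. If $x_0\ne0$ is close enough to $0$, then $\alpha_k=1$ for all $k$, $x_k\to0$, and*

$$f_k-f_{k+1}\asymp(\eta_k^2+t_k)f_k.\tag{22}$$

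*If moreover $t_k=o(\eta_k)$, then*

$$s_k=-\Big(1+\frac{t_k}{h_k}\Big)\big(g_k+o(\|g_k\|)\big).\tag{23}$$

*Proof.* We show by induction that $\varepsilon_{k-1}$ is small and $\cos\vartheta_k\ge c$, where $c>0$ is chosen below. For $k=1$, (11) gives $\alpha_0=1$ and $\varepsilon_0,\vartheta_1=O(\eta_0^2)$.

Assume the claim for $k$. Then $g_k^Tg_{k-1}>0$, so the two numerators coincide, and $b_k\ge0$. By (9) and (12),

$$D_k:=1+\frac{b_k\|s_{k-1}\|}{\|g_k\|}=1+\frac{t_k\cos\vartheta_k}{h_k}+O(\varepsilon_{k-1}),\qquad\eta_kD_k=O(\eta_k+\cos\vartheta_k),\tag{24}$$

with constants independent of $c$. The vector $d_k$ lies in the acute sector between $-g_k$ and $s_{k-1}$, and $D_k/\sqrt2\le\|d_k\|/\|g_k\|\le D_k$. Its angle with $s_{k-1}$ has sine $\|g_k\|\sin\vartheta_k/\|d_k\|$. So its angle with $-g_k$ is at most $\vartheta_k-\sin\vartheta_k/D_k$.

Next, $\|d_k\|/\rho_k\asymp\eta_k^2D_k=O(\eta_k)$. By (11),

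$$f_k-f(x_k+d_k)=-g_k^Td_k+O(\eta_k\|g_k\|\|d_k\|),\qquad-g_k^Td_k\ge c\|g_k\|\|d_k\|.$$

Hence $\alpha_k=1$, $\varepsilon_k=O(\eta_k)$, and $f_k-f_{k+1}\asymp D_k\|g_k\|^2$, which is (22). The gradient turns by $O(\varepsilon_k)$, so

$$\vartheta_{k+1}\le\vartheta_k-\frac{\sin\vartheta_k-C(\eta_kD_k)^2}{D_k},\tag{25}$$

where $C$ is independent of $c$. By (24), we can choose $c$ so that the numerator is nonnegative whenever $\cos\vartheta_k\le2c$ and $\eta_k\le c$. If instead $\cos\vartheta_k>2c$, then $\vartheta_{k+1}\le\vartheta_k+O(\eta_k)$. In both cases $\cos\vartheta_{k+1}\ge c$ for $x_0$ close to $0$. This completes the induction, and (22) gives $x_k\to0$.

If $t_k=o(\eta_k)$, then $\eta_kD_k\to0$. Since $\varepsilon_k\asymp\eta_k^2D_k=O(1/D_k)$, (F1) gives $\sum1/D_k=\infty$. Using $\sin\vartheta_k\ge2\vartheta_k/\pi$ in (25), we obtain $\vartheta_k\to0$ from (F2). Now (23) follows from (8) and (24). ∎

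Above the threshold the behaviour is different.

**Theorem 7.** *Let Assumption 1 and (17) hold, with any numerator in (4). Let $z$ be a unit vector that is not parallel to $\nabla F(z)$. If $\gamma=0$, suppose also that $F$ is real analytic away from $0$ and that $t$ avoids a certain countable set depending on $F$, $z$ and $\varphi$. Then for all small $\rho>0$ the run from $x_0=\rho z$ is captured, so (19) holds. Moreover, every sequence of indices $j\to\infty$ has a subsequence along which the curves*

$$\tau\mapsto x_{j+\lfloor\tau/\eta_j\rfloor}/\rho_j$$

*converge locally uniformly to a geodesic of $\{F=1\}$ parametrized by (21).*

*Proof. Capture for $\gamma>0$.* Here $o(1)$ refers to $\rho\to0$ and is uniform in $k$. Both $t_k$ and $\eta_k/t_k$ are $o(1)$, as are $\varepsilon_0$ and $\vartheta_1$. Fix a small $c>0$. As long as $\varepsilon_{k-1}$ is small and $\cos\vartheta_k\ge c/2$, (9) and (12) give

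$$b_k\|s_{k-1}\|/\|g_k\|=t_k\cos\vartheta_k/h_k+O(1),$$

and the first term dominates. Therefore

$$\eta_kr_k\asymp\|d_k\|/\rho_k\asymp t_k\cos\vartheta_k,\qquad\angle(d_k,s_{k-1})=O\big(\eta_k^2/(ct_k)\big)=o(1),\tag{26}$$

with constants independent of $c$. By (11), it follows that $\alpha_k=1$, $\varepsilon_k=o(1)$, $\vartheta_{k+1}=\vartheta_k+o(1)$, and $f_k-f_{k+1}\asymp t_kf_k\cos^2\vartheta_k$.

Suppose there is a first index $k$ with $\cos\vartheta_k<c$. Then $\cos\vartheta_{k-1}$ and $\cos\vartheta_k$ both equal $c+o(1)$. By (26), $r_k\ge1$, and $\varepsilon_{k-1}$ and $\eta_kr_k$ are $O(ct_k)$. For small $c$ this is (18).

Suppose there is no such index. Then $f_k-f_{k+1}\asymp t_kf_k$ for all $k\ge1$, so $x_k\to0$. Put $\kappa=2(p-1)(\gamma_c-\gamma)/p\in(0,1)$, so that $(\eta_k/t_k)^2\asymp f_k^\kappa$. By (26), the total turning of the path is at most a constant times

$$\sum_{k\ge1}\frac{\eta_k^2}{t_k}\asymp\sum_{k\ge1}f_k^{\kappa-1}(f_k-f_{k+1})\le\frac{f_0^\kappa}{\kappa}=o(1).$$

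Hence $-x_0=\sum s_k$ makes an angle $o(1)$ with $-g_0$. For small $\rho$ this contradicts the choice of $z$.

*Capture for $\gamma=0$.* Let $e=-\nabla F(z)/\|\nabla F(z)\|$ and $\phi(\xi)=F(z+\xi e)$. The line $z+\mathbb Re$ misses $0$, so $\phi$ is analytic, $\phi''>0$ and $\min\phi>0$. For numbers $\bar\alpha_k\in\mathcal A=\{0,1,\varphi,\varphi^2,\dots\}$, define $\xi_0=\xi_1=0$ and

$$\xi_{k+1}=\xi_k-\bar\alpha_k\,t\,\frac{\phi'(\xi_k)}{\bar h_k},\qquad\bar h_k=\int_0^1\phi''\big(\xi_{k-1}+\sigma(\xi_k-\xi_{k-1})\big)\,d\sigma.$$

For fixed $k$ and $\bar\alpha_1,\dots,\bar\alpha_{k-1}$, the function $t\mapsto\phi'(\xi_k)$ is analytic on $\mathbb R$ and is nonzero at $t=0$. There are countably many such functions, and we exclude all their zeros.

Suppose that capture fails along a sequence $\rho\to0$. Since $\mathcal A$ is compact, we may assume that $\alpha_k\to\bar\alpha_k$ for each $k$. We claim that $x_k/\rho\to z+\xi_ke$ and $s_{k-1}/\|s_{k-1}\|\to\pm e$ for each $k\ge1$. This is clear for $k=1$. If it holds up to $k$, then $h_k/\rho^{p-2}\to\bar h_k$, and $g_k$ and $N_ks_{k-1}/q_{k-1}$ are $O(\rho^{p-1})=o(\rho)$. By (8),

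$$d_k/\rho\to-t\phi'(\xi_k)e/\bar h_k\ne0,$$

which gives the claim for $k+1$. Lemma 4 now yields $\phi(\xi_{3k})\le\chi^k\phi(0)$ for all $k$. This contradicts $\min\phi>0$.

*Geodesics.* Fix a captured run, and put $\eta=\eta_j$ and $z_i=x_{j+i}/\rho_j$. By (10) and (19), the relative decrease of $f$ at any step $k\ge j$ is $O(\eta_k^2/t_k)=o(\eta_j)$. Hence $F(z_i)\to1$ uniformly for $i\le T/\eta_j$. Since $\rho_j^{p-2}=\eta_j^2$, the other two hypotheses of Lemma 5 are the rescaled forms of $q_k\sim\|g_k\|^2$ and (8). Finally, $b_k>0$ for large $k$, because $r_k\to1$. ∎

The two theorems answer the question posed in Section 1.

**Corollary 8.** *Let Assumption 1 hold, let the numerator be $N_k^{\rm MHS}$ or $N_k^{\rm EDL}$, and let $x_0\ne0$ be close enough to $0$. Then, as $k\to\infty$:*

*(i) Each of the rules (6) and (7) gives $f_k\asymp k^{-p/(p-2)}$.*

*(ii) The rule $t_k=\sqrt{s_{k-1}^Ty_{k-1}}\,/\|s_{k-1}\|$ gives $f_k\asymp k^{-2p/(p-2)}$.*

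*(iii) Let $t_k=t\|g_k\|^\gamma$ with $t>0$. If $\gamma<\gamma_c$, let $t$ and $x_0$ be as in Theorem 7. Then $f_k\asymp k^{-p/\sigma}$, where*

$$\sigma=\begin{cases}p-2-\gamma(p-1),&0\le\gamma<\gamma_c,\\ \gamma(p-1),&\gamma_c\le\gamma\le2\gamma_c,\\ p-2,&\gamma\ge2\gamma_c.\end{cases}$$

*The exponent $p/\sigma$ is largest exactly at $\gamma=\gamma_c$.*

*Proof.* The Hessian is $O(\eta_{k-1}^2)$ on $[x_{k-1},x_k]$, and $t_k^*\le\|g_k\|^2$. So $t_k=O(\eta_{k-1}^2)$ in (i). In (ii), and in (iii) with $\gamma\ge\gamma_c$, we have $t_k=O(\eta_{k-1})$. Theorem 6 applies in these cases, and (12) then gives $t_k\asymp\eta_k$ in (ii). For $\gamma<\gamma_c$ we use Theorem 7.

By (22) or (19), $f_k-f_{k+1}\asymp f_k^{1+\sigma/p}$ in every case, where $\sigma=p-2$ in (i) and $\sigma=(p-2)/2$ in (ii). Thus $f_{k+1}^{-\sigma/p}-f_k^{-\sigma/p}\asymp1$. ∎

For $p=4$, the best rule in (iii) is $t_k=t\|g_k\|^{1/3}$, which gives $k^{-4}$. The EDL rule gives $k^{-2}$.

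In Theorem 7 with $\gamma=0$, (19) gives $\|s_k\|\asymp\sqrt{f_k}\asymp k^{-p/(2p-4)}$. The path therefore has infinite length when $p\ge4$. This happens for the original Dai-Liao coefficient on the convex polynomial $(x_1^2+2x_2^2)^2$, although (5) and sufficient descent hold at every step. The stronger descent conditions of [15], which force finite length for analytic functions, must therefore fail.

We turn to quadratics. A small Hessian amounts here to a small constant step, since the iteration for $f$ with step $\alpha$ and parameter $t/\alpha$ is the unit step iteration for $\alpha f$ with parameter $t$. Let $\underline R$ and $\overline R$ be the lower and upper limits of $k^{-1}\log(f_0/f_k)$. Let $K(m)$ and $E(m)$ be the complete elliptic integrals $\int_0^{\pi/2}(1-m\sin^2\theta)^{\mp1/2}d\theta$.

**Theorem 9.** *Let $t_k\equiv t\in(0,1)$ and $\nu>0$, with any numerator in (4). Let $f(x)=\frac12x^TAx$, where $A$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n=L$. Put $B=A/L$, $e=-g_0/\|g_0\|$ and $m=1-\lambda_1/\lambda_2$, and assume $\|Be-(e^TBe)e\|\ge\nu$. There is $L_0>0$, depending only on $t$ and $\nu$, such that for $L\le L_0$ all steps are unit steps and the following hold.*

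*(i) If $n=2$, then $\underline R$ and $\overline R$ are both of the form*

$$\big(1+O(\sqrt L)\big)\Big(1+\frac2t\Big)\lambda_2\frac{E(m)}{K(m)},$$

*where the implied constant depends only on $t$.*

*(ii) For any $n\ge2$, if $B$ and $e$ are fixed and $L\to0$, then*

$$\underline R\ge(1-o(1))\Big(1+\frac2t\Big)\frac{2\lambda_2}{4+\log(\lambda_2/\lambda_1)}.$$

For comparison, steepest descent with unit steps generically has the rate $-2\log(1-\lambda_1)\approx2\lambda_1$. Also, $E(m)/K(m)\sim2/\log(\lambda_2/\lambda_1)$ as $\lambda_2/\lambda_1\to\infty$. Starts in the plane of the first two eigenvectors therefore show that (ii) is asymptotically sharp.

*Proof.* Put $\eta=\sqrt L$. We have $\alpha_0=1$ for $L\le1$, and Lemma 2 with $H=A$ gives $\alpha_k=1$ for $k\ge1$. By scaling, assume $\|g_0\|=1$. Let $h=e^TBe$, so that $\nu^2\le\|Be\|^2\le h\le1$. The vector $\bar g=Be/h-e$ is orthogonal to $e$, and $\|\bar g\|\ge\nu$.

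With $\hat s=s_{k-1}/\|s_{k-1}\|$, (8) and (9) give

$$Ls_k=\frac{-t(g_k^T\hat s)\hat s+O(L\|g_k\|)}{\hat s^TB\hat s},\qquad g_{k+1}=g_k+B(Ls_k).$$

By induction, for each fixed $k\ge1$,

$$\hat s=e+O(L),\qquad g_k=\bar g-(1-t)^{k-1}Be/h+O(L),$$

with constants depending only on $k$, $t$ and $\nu$. For fixed large $k$, it follows that $\|g_k\|\ge\nu/2$ and

$$\eta r_k=\frac{t(1-t)^{k-1}}{\sqrt h\,\|g_k\|}+O(L).$$

Given $c>0$, we can thus choose $k$, and then $L_0$, so that $r_k\ge1$ and $\eta u_k\le c$.

Take $c$ small in terms of $t$, and apply Lemma 2(iii) with $\delta=2\eta u_k$. As in Lemma 3, the condition $\eta u_k\le c$ persists, $u_k\le3$ eventually, and (20) holds with $\eta$ in place of $\eta_k$. So $r_k=1+O(\eta)$ for large $k$. With $\Omega_k^2=\|g_k\|^2/(2f_k)\le L$, (13) gives

$$q_k=(1+O(\eta))\|g_k\|^2,\qquad\log\frac{f_k}{f_{k+1}}=(1+O(\eta))\Big(1+\frac2t\Big)\Omega_k^2.\tag{27}$$

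(i) Let $X_k=A^{1/2}x_k$ and $S_k=A^{1/2}s_k$, and let $\theta_k$ be the polar angle of $X_k$ in the eigenbasis. Then $\Omega_k=\Omega(\theta_k)$, where $\Omega(\theta)=(\lambda_1\cos^2\theta+\lambda_2\sin^2\theta)^{1/2}$. For large $k$, (27), (15) and (8) give

$$\|S_k\|=(1+O(\eta))\Omega_k\|X_k\|,\qquad X_k^TS_k=O(\eta)\|X_k\|\|S_k\|,\qquad S_k=b_kS_{k-1}+O(\eta\|S_k\|),$$

with $b_k>0$. So $X_k$ and $S_k$ are nearly orthogonal, and each turns by $O(\eta)$ per step. Hence $\theta_k$ is eventually monotone, with increments of size $(1+O(\eta))\Omega_k$.

Since $|\Omega'|\le\eta$, the integrals of $\Omega^{-1}$ and $\Omega$ over one increment equal $1+O(\eta)$ and $(1+O(\eta))\Omega_k^2$. Up to a factor $1+O(\eta)$, the long-run mean of $\Omega_k^2$ is therefore

$$\int_0^{2\pi}\Omega\,d\theta\Big/\int_0^{2\pi}\Omega^{-1}d\theta=\lambda_2E(m)/K(m).$$

Now (i) follows from (27).

(ii) Let $\mu_i=\lambda_i/L$. Consider a geodesic $z(\ell)$, $0\le\ell\le\Lambda$, of the ellipsoid $z^TBz=1$, parametrized by arc length. Put $G=\|Bz\|^2$, $Q=z'^TBz'$ and $w=Q/G$. The geodesic equation is $z''=-wBz$. It gives $(z^Tz')'=1-w$, so

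$$\int_0^\Lambda w\,d\ell=\Lambda+O(1),$$

with a constant depending only on $B$.

Let $Z$ be the first coordinate of $z$ in the eigenbasis, and let $\zeta=\sqrt{\mu_1}Z$. Then $G\ge\mu_2(1-m\zeta^2)$ and $Q\ge\mu_2(1-Z'^2)$. Since $1\le|Z'|+(1-Z'^2)$,

$$\frac{\mu_2}G\le\frac{|Z'|}{1-m\zeta^2}+w.\tag{28}$$

If $Z\equiv0$, the first term on the right vanishes. Otherwise, cut $[0,\Lambda]$ at the zeros and extrema of $Z$. These alternate, because $Z''=-w\mu_1Z$. On every piece except the first and last, $|\zeta|$ moves monotonically between $0$ and some $\zeta_0\le1$, and the piece has length at least $\zeta_0/\sqrt{\mu_1}$. On such a piece, the first term on the right of (28) has integral

$$\frac1{\sqrt{\mu_1}}\int_0^{\zeta_0}\frac{d\zeta}{1-m\zeta^2}\le\frac{\zeta_0}{\sqrt{\mu_1}}\sum_{j\ge0}\frac{m^j}{2j+1}\le\frac{\zeta_0}{\sqrt{\mu_1}}\Big(1+\frac12\log\frac{\lambda_2}{\lambda_1}\Big).$$

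The two end pieces contribute $O(1)$. Hence

$$\mu_2\int_0^\Lambda\frac{d\ell}G\le\Big(2+\frac12\log\frac{\lambda_2}{\lambda_1}\Big)\Lambda+O(1).$$

The geodesic equation also gives $Q'=-wG'$, so $J=GQ$ is constant. This is Joachimsthal's classical integral. In the parametrization (21) we have $d\ell=G\,d\tau/\sqrt J$, and a time interval $[0,T]$ has length $\Lambda\ge\sqrt{\mu_1}\,T$. Uniformly over all geodesics,

$$\frac1T\int_0^TG\,d\tau=\Lambda\Big/\int_0^\Lambda\frac{d\ell}G\ge\frac{2\mu_2}{4+\log(\lambda_2/\lambda_1)}-O(1/T).\tag{29}$$

Now let $L\to0$. For each $L$, choose any index $j$ from which on (27) holds and $b_k>0$, and put $z_i=x_{j+i}/(x_j^TBx_j)^{1/2}$. By (8) and (27), Lemma 5 applies with $F(z)=\frac12z^TBz$ and $c=\frac12$. Moreover, $\Omega_{j+i}^2/L=\|Bz_i\|^2+o(1)$ for $i\le T/\eta$. Since $j$ was arbitrary, the mean of $\Omega_k^2/L$ over every late block of $\lfloor T/\eta\rfloor$ indices is at least the right side of (29), up to $o(1)$. Summing (27) over the blocks, and letting first $L\to0$ and then $T\to\infty$, proves (ii). ∎

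## 3. Comparison with Reported Numerical Experiments

We ran no new experiments, but (23) can be checked against Table 1 of [3]. The function QUARTC [16] is $\sum_i(x_i-1)^4$, started from $(2,\dots,2)$. The iterates stay on the diagonal. After a translation, the restriction to this line satisfies Assumption 1 with $p=4$.

On a line, $t_{k4}=t_{k5}=h_k$, $t_{k3}=2h_k$ and $t_k^*=o(h_k)$. Let $M=\lim(1+t_k/h_k)$, and let $w_k$ be the common value of the coordinates minus $1$. By (23),

$$w_{k+1}=w_k-4(M+o(1))w_k^3,\qquad\text{so}\qquad w_k^{-2}\sim8Mk.$$

The test $\|g_k\|=4\sqrt n\,|w_k|^3\le10^{-6}$ is therefore met after about $(4\cdot10^6)^{2/3}n^{1/3}/(8M)$ iterations. The ten dimensions used in [3] have $\sum n^{1/3}\approx166.5808$, which gives the totals in Table 1.

**Table 1:** Total number of iterations on QUARTC.

| Method | Parameter | $M$ | Predicted | Reported in [3] |
|---|---|---|---|---|
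| EDL | $t_k^*$ | 1 | 524697 | 524299 |
| MHSDL4 | $t_{k4}$ | 2 | 262348 | 262291 |
| MHSDL5 | $t_{k5}$ | 2 | 262348 | 262291 |
| MHSDL3 | $t_{k3}$ | 3 | 174899 | 173913 |

All four predictions are within $0.6\%$ of the reported values, with no fitted constant. This is a consistency check only: it neglects the initial phase and uses only the gradient part of the stopping rule in [3].

## 4. Conclusion

Near a flat minimizer satisfying Assumption 1, and under the restrictions of Theorems 6 and 7, the critical size of the Dai-Liao parameter is the square root of the curvature. The rules (6) and (7) lie far below it and reduce the EDL iteration to a multiple of steepest descent. Power rules above it produce longer steps, but these run along geodesics of the level sets. The rule $t_k=\sqrt{t_{k5}}$ doubles the convergence exponent at no additional evaluation cost.

Three questions remain open. We have not treated $t\ge1$, where the fixed point of the map in (13) no longer attracts. We have not treated minimizers that are flat in only some directions. We also do not know whether the bound of Theorem 9(ii) holds uniformly in $\lambda_1$, as the formula of Theorem 9(i) does.
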